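# Worst-Case Gilliland Bounds and Guaranteed Designs for Ideal Multi-Component Distillation Columns

Claude

*Autonomous unpublished manuscript*

**Abstract** The equations of Fenske and Underwood give lower bounds on the number of trays and the vapor flow of a distillation column. Which finite combinations of trays and vapor are sufficient is usually read from Gilliland's empirical correlation. This paper gives a proven answer for the tray-by-tray model of Mertens, Kunde, Kienle and Michaels, which has constant relative volatilities, constant molar overflow, one boiling liquid feed and any number $n$ of components. Consider the products that meet both purity constraints exactly, with equal recoveries on each side of the split. Let $D$ and $B$ be their flows, $N_F$ their Fenske number and $V_U$ their Underwood vapor flow. If the vapor flow satisfies $V>V_U$ and $V\ge D$, then any number
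$$N\ \ge\ \frac{V+B}{V-V_U}\,N_F+2$$
of trays suffices, with an explicitly given feed tray. The factor of $N_F$ is best possible already for binary mixtures, and it cannot be replaced by any function of $V/V_U$. We also show that a linear program in $n+1$ variables approximates the trade-off between the number of trays and the largest internal flow within factors independent of the instance.

## 1 Introduction

The subject of this paper is the trade-off between the number of trays and the vapor flow of an ideal distillation column. These two quantities largely determine its cost.

Mertens et al. [8] compute cost-minimal columns by solving a mixed-integer nonlinear program to global optimality. They aggregate the $k$ most volatile components, prove that the aggregated concentrations are monotonic along the column, and derive a bound tightening strategy. The strategy starts from ranges for the number of trays and the vapor flow that the user supplies. This raises a question about the model itself: *which ranges are guaranteed to contain a feasible design?*

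In the literature, necessary conditions are well known. Fenske's equation [4] describes total reflux and bounds the number of trays from below. Underwood's equations [12] describe infinitely many trays and bound the vapor flow from below. They underlie global optimization methods for column configurations (e.g., see [11]).

Between these two limits, the standard tool is the correlation of Gilliland [5]. It is a curve fitted to computed designs, which essentially expresses $N/N_{\min}$ as a function of $V/V_{\min}$. Regression formulas for it are compared in [2], and other approximations are proposed in [1,6]. The correlation is known to underestimate the number of trays when stripping dominates [9, Chapter 9]. Exact equations for finitely many trays are due to Smoker [10] in the binary case and to Underwood [12] in general. The latter involve the complete product compositions, which the purity constraints do not determine. To our knowledge, it has not been asked what the Fenske and Underwood values guarantee in the worst case over all mixtures.

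We answer this question for the model of [8]. The results are as follows.

- In every steady state, and for every pair of adjacent components, one of the two column sections achieves an explicit fraction of its total reflux performance (Theorem 6).
- A maximum principle for the aggregated components turns this into a sufficient condition for reaching a target product (Theorem 7).
- With the notation of the abstract, the purity constraints can be met whenever $V\ge D$, $N\ge3$ and
$$\frac{N_F}{N-2}+\frac{V_U+B}{V+B}\le 1$$
(Theorem 8). Thus, provided that $V\ge D$, it suffices to double $N_F$, add two trays and double the liquid flow $V_U+B$. Corollary 9 gives a version for prescribed key recoveries.
- The factor of $N_F$ is sharp, and no such bound exists in Gilliland's own coordinates (Theorem 11).

For binary mixtures, $N_F$ and $V_U$ are lower bounds for all feasible designs. For $n>2$ we show this only asymptotically, at high purity. A two-sided estimate for all instances is given by Theorem 10, with larger constants.

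The aggregated components are taken from [8]. The recovery formula in Lemma 2 is of the classical stripping factor type [3], and Lemma 3 rests on Underwood's transformation [12]. The new steps are the estimates of Section 4 and their combination with the maximum principle.

Section 2 states the model, and Section 3 rewrites it in terms of recoveries and Underwood sums. Section 4 treats the two column sections. Section 5 derives the design guarantees. Section 6 contains the worst-case instances and a numerical example.

## 2 Distillation Column Model

We use the steady-state model of [8], with total condenser and total reboiler, and omit the a priori bounds on trays and vapor flow. The components have constant relative volatilities $\alpha_1>\dots>\alpha_n>0$ and feed flows $f_i>0$. We write $F=\sum_i f_i$ and $a_k=\alpha_k/\alpha_{k+1}$.

| Symbol | Meaning |
|---|---|
| $s$ | number of trays below the feed tray ($l^{\rm strip}$ in [8]) |
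| $m$ | number of remaining trays, including the feed tray ($l^{\rm rect}+1$) |
| $N=s+m$ | total number of trays ($l^{\rm col}$) |
| $V,\ D,\ B=F-D$ | vapor, distillate and bottom flow |
| $x_l,\ y_l$ | vectors of liquid and vapor mole fractions on tray $l$ |
| $d,\ b$ | vectors of component flows in the distillate and bottom product |

Table 1: Variables of the model

A *design* is a tuple $(s,m,V,D)$ with integers $s\ge1$, $m\ge2$ and with $0<D<F$, $V\ge D$. Trays are numbered $1,\dots,N$ from the bottom, so the feed enters tray $s+1$. The liquid flow leaving tray $l+1$ is $L_l=V+B$ for $0\le l\le s$ and $L_l=V-D$ for $s<l<N$. In particular, $V+B$ is the largest internal flow.

A *steady state* consists of probability vectors $x_l,y_l$ that satisfy the *phase equilibrium equations*
$$y_{l,i}=\frac{\alpha_i x_{l,i}}{A_l},\qquad A_l=\sum_j\alpha_jx_{l,j},\tag{1}$$
the *overall mass balance equations*
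$$b=Bx_1,\qquad d=Dy_N,\qquad b+d=f,\tag{2}$$
and the *component mass balance equations*
$$L_lx_{l+1}-Vy_l=\begin{cases}b,&1\le l\le s,\\ -d,&s<l<N.\end{cases}\tag{3}$$

For a split $\sigma\in\{1,\dots,n-1\}$, the *purity constraints* are
$$\sum_{i\le\sigma}d_i\ge\pi^{\rm dist}D,\qquad \sum_{i>\sigma}b_i\ge\pi^{\rm bot}B.\tag{4}$$
Let $z=\sum_{i\le\sigma}f_i/F$. We assume throughout that both products must be purer than the feed, but not perfectly pure:
$$0<1-\pi^{\rm bot}<z<\pi^{\rm dist}<1.\tag{5}$$

A design is *feasible* if one of its steady states satisfies (4). We never use uniqueness of steady states. Existence is proven in Appendix A.

**Lemma 1** *Every design has a steady state.*

## 3 Model Reformulation by Recoveries and Underwood Sums

Fix a steady state. The *recoveries* are $\rho_i=d_i/f_i$ and $\bar\rho_i=1-\rho_i=b_i/f_i$. Put $u_0=1$ and $u_l=u_{l-1}L_{l-1}A_l/V$ for $l=1,\dots,N$. Define nonnegative weights
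$$w_0=\frac{V+B}{B},\qquad w_l=u_l\quad(0<l<N),\qquad w_N=\frac VD\,u_N .$$
The weights $w_0,\dots,w_{s+1}$ are positive.

**Lemma 2** *For every component $i$,*
$$\bar\rho_i\sum_{l=0}^{s}w_l\alpha_i^{-l}=\rho_i\sum_{l=s+1}^{N}w_l\alpha_i^{-l}.\tag{6}$$
*Moreover, $1>\rho_1>\dots>\rho_n>0$, and Fenske's inequality holds:*
$$\frac{\rho_k}{\rho_{k+1}}\cdot\frac{\bar\rho_{k+1}}{\bar\rho_k}\le a_k^N,\qquad k=1,\dots,n-1.\tag{7}$$

*Proof* By (1), we can define
$$h_l:=u_{l-1}\alpha_i^{1-l}L_{l-1}x_{l,i}=u_l\alpha_i^{-l}Vy_{l,i}.$$
Equations (2) give $h_1=w_0b_i$ and $h_N=w_N\alpha_i^{-N}d_i$. By (3), the difference $h_{l+1}-h_l$ equals $w_l\alpha_i^{-l}b_i$ for $l\le s$ and $-w_l\alpha_i^{-l}d_i$ for $l>s$. Computing $h_{s+1}$ from both ends yields (6).

Both sums in (6) are positive. Hence $0<\rho_i<1$ and $\rho_i/\bar\rho_i=R(\alpha_i)$, where
$$R(t)=\sum_{l\le s}w_lt^{-l}\Big/\sum_{l>s}w_lt^{-l}.$$
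The derivative of $\log R$ with respect to $\log t$ is a weighted mean of $s+1,\dots,N$ minus a weighted mean of $0,\dots,s$. It therefore lies in $[1,N]$, which proves the remaining claims. □

For $k=1,\dots,n-1$, the *Underwood root* $\theta_k$ is the unique solution of $\sum_i\alpha_if_i/(\alpha_i-\theta)=0$ in $(\alpha_{k+1},\alpha_k)$. For $\rho\in[0,1]^n$, let
$$V_k(\rho)=\sum_{i=1}^n\frac{\alpha_if_i\rho_i}{\alpha_i-\theta_k},\qquad
\Omega_k=\sum_{i\le k}\frac{\alpha_if_i}{\alpha_i-\theta_k}=\sum_{i>k}\frac{\alpha_if_i}{\theta_k-\alpha_i}.$$
If $\rho$ is non-increasing, then
$$V_k(\rho)\ge(\rho_k-\rho_{k+1})\,\Omega_k.\tag{8}$$

For the rest of this section and in Section 4, we fix $k$ and write $\theta=\theta_k$. The *excess vapor flow* is $E=V-V_k(\rho)$. For $l=1,\dots,N$, equation (1) allows us to define
$$\tau_l:=u_{l-1}\theta^{1-l}L_{l-1}\sum_i\frac{\alpha_ix_{l,i}}{\alpha_i-\theta}
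=u_l\theta^{-l}V\sum_i\frac{\theta\,y_{l,i}}{\alpha_i-\theta}.\tag{9}$$
We further set
$$p_l=w_l\theta^{-l},\qquad P=Vp_0>0,\qquad Q=(V-D)p_N\ge0,\qquad \tau_0=-P,\qquad\tau_{N+1}=Q .$$

**Lemma 3** *We have*
$$\tau_{l+1}-\tau_l=Ep_l,\qquad l=0,\dots,N.\tag{10}$$
*In particular, $0<E<V$, so that Underwood's inequality $V>V_k(\rho)$ holds.*

*Proof* Let $U(c)=\sum_i\alpha_ic_i/(\alpha_i-\theta)$. As $U(f)=0$, we have $U(b)=U(-d)=E-V$. The last sum in (9) equals $U(y_l)-1$. For $0<l<N$, equation (3) thus gives
$$\tau_{l+1}-\tau_l=p_l\big(U(L_lx_{l+1}-Vy_l)+V\big)=Ep_l .$$
Equations (2) give $\tau_1=p_0(E-V)$ and $\tau_N=p_N(V-E-D)$. These are the cases $l=0$ and $l=N$.

Summing (10) yields $E\sum_lp_l=P+Q$. Since $0<P+Q\le V(p_0+p_N)$ and $p_1>0$, it follows that $0<E<V$. □

## 4 Guaranteed Separation of the Column Sections

We now bound the separation of components $k$ and $k+1$ from below in terms of $E$. Let
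$$\lambda=\frac{\theta}{\alpha_{k+1}}>1,\qquad \mu=\frac{\alpha_k}{\theta}>1,\qquad
\xi=\frac{E}{V+B},\qquad\eta=\frac EV .\tag{11}$$
Then $\lambda\mu=a_k$ and $0<\xi<\eta<1$. Since no volatility lies between $\alpha_{k+1}$ and $\alpha_k$, all components satisfy
$$\frac{\alpha_i}{\theta-\alpha_i}\le\frac1{\lambda-1},\qquad \frac{\theta}{\alpha_i-\theta}\le\frac1{\mu-1}.\tag{12}$$
These two inequalities are all that we need to know about the other components.

### 4.1 Stripping Section

For $\zeta>0$, define
$$\Phi(\zeta)=P\zeta^{-s}+(1-\zeta)\sum_{l=1}^s\tau_l\,\zeta^{l-1-s}.$$

**Lemma 4** *(Stripping Section) With $\kappa_s=1+\xi(\lambda-1)$,*
$$\Phi(\lambda)\le P\kappa_s^{-s},\qquad \Phi(1/\mu)\ge P(1-\xi+\xi\mu^s).$$

*Proof* For $1\le l<s$, the first expression in (9) and (12) give $-(\lambda-1)\tau_{l+1}\le(V+B)p_l$. Multiplying by $\xi$ and using (10), we obtain $-\kappa_s\tau_{l+1}\le-\tau_l$.

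In the same way, $-(\lambda-1)\tau_1\le V+B=Bp_0$. Since $E=\xi V+\xi B$, it follows that
$$-\kappa_s\tau_1\le p_0(V-E+\xi B)=P(1-\xi).$$
By induction,
$$-\tau_l\le P(1-\xi)\kappa_s^{-l}\le P(1-\xi),\qquad l=1,\dots,s.\tag{13}$$

As $(\lambda-1)(1-\xi)=\lambda-\kappa_s$, the first bound in (13) leads to a telescoping sum:
$$\Phi(\lambda)\le P\lambda^{-s}\Big(1+(\lambda-\kappa_s)\sum_{l=1}^s\lambda^{l-1}\kappa_s^{-l}\Big)=P\lambda^{-s}\Big(\frac{\lambda}{\kappa_s}\Big)^s .$$
The second bound in (13) yields
$$\Phi(1/\mu)=P\mu^s+(\mu-1)\sum_{l=1}^s\tau_l\mu^{s-l}\ge P\mu^s-P(1-\xi)(\mu^s-1).\qquad\square$$

### 4.2 Rectifying Section

The feed tray is counted with this section. For $\zeta>0$, define
$$\Psi(\zeta)=Q\zeta^{m}+(1-\zeta)\sum_{l=s+1}^N\tau_l\,\zeta^{l-1-s}.$$

**Lemma 5** *(Rectifying Section) With $\kappa_r=1+\eta(\mu-1)$,*
$$\Psi(1/\mu)\le Q\kappa_r^{-m},\qquad \Psi(\lambda)\ge Q(1-\eta+\eta\lambda^m).$$

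*Proof* For $s<l<N$, the second expression in (9) and (12) give $(\mu-1)\tau_l\le Vp_l$. Multiplying by $\eta$ and using (10), we obtain $\kappa_r\tau_l\le\tau_{l+1}$.

For the top tray, $(\mu-1)\tau_N\le Dp_N$, and hence
$$\kappa_r\tau_N\le p_N(V-E-D+\eta D)=Q(1-\eta).$$
By induction,
$$\tau_{N+1-j}\le Q(1-\eta)\kappa_r^{-j}\le Q(1-\eta),\qquad j=1,\dots,m.$$

Using $(\mu-1)(1-\eta)=\mu-\kappa_r$, we conclude that
$$\Psi(1/\mu)\le Q\mu^{-m}\Big(1+(\mu-\kappa_r)\sum_{j=1}^m\mu^{j-1}\kappa_r^{-j}\Big)=Q\kappa_r^{-m}$$
and that $\Psi(\lambda)\ge Q\lambda^m-Q(1-\eta)(\lambda^m-1)$. □

### 4.3 Coupling at the Feed Tray

With $\xi$ and $\eta$ regarded as functions of $E$ through (11), define
$$\begin{aligned}
\Gamma_k^{\rm strip}(E)&=(1-\xi+\xi\mu^s)(1-\xi+\xi\lambda)^s,\\
\Gamma_k^{\rm rect}(E)&=(1-\eta+\eta\lambda^m)(1-\eta+\eta\mu)^m .
\end{aligned}$$
Both functions are strictly increasing on $[0,V]$. The inequality of arithmetic and geometric means gives
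$$\Gamma_k^{\rm strip}(E)\ge a_k^{\xi s},\qquad \Gamma_k^{\rm rect}(E)\ge a_k^{\eta m}\ge a_k^{\xi m}.\tag{14}$$

A misplaced feed can make the trays of one section useless. The next theorem shows that this cannot happen to both sections at once.

**Theorem 6** *Consider any steady state of any design, any $k\in\{1,\dots,n-1\}$, and $E=V-V_k(\rho)$. Then*
$$\frac{\bar\rho_{k+1}}{\bar\rho_k}\ge\Gamma_k^{\rm strip}(E)\qquad\text{or}\qquad\frac{\rho_k}{\rho_{k+1}}\ge\Gamma_k^{\rm rect}(E).$$

*Proof* Summation by parts in (10) yields
$$E\sum_{l=0}^sp_l\zeta^{l-s}=\Phi(\zeta)+\tau_{s+1},\qquad
E\sum_{l=s+1}^Np_l\zeta^{l-s}=\Psi(\zeta)-\tau_{s+1}.$$
For $\zeta=\theta/\alpha_i$, we have $p_l\zeta^l=w_l\alpha_i^{-l}$. As $\rho_i+\bar\rho_i=1$, equation (6) becomes
$$\rho_i\Psi(\theta/\alpha_i)-\bar\rho_i\Phi(\theta/\alpha_i)=\tau_{s+1}.$$
The right-hand side does not depend on $i$. Taking $i=k$ and $i=k+1$ and applying Lemmas 4 and 5, we obtain
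$$\rho_kQ\kappa_r^{-m}-\bar\rho_kP(1-\xi+\xi\mu^s)\ \ge\ \tau_{s+1}\ \ge\ \rho_{k+1}Q(1-\eta+\eta\lambda^m)-\bar\rho_{k+1}P\kappa_s^{-s}.$$
Consequently,
$$P\kappa_s^{-s}\big(\bar\rho_{k+1}-\Gamma_k^{\rm strip}(E)\,\bar\rho_k\big)+Q\kappa_r^{-m}\big(\rho_k-\Gamma_k^{\rm rect}(E)\,\rho_{k+1}\big)\ge0 .$$
Since $P>0$ and $Q\ge0$, the two brackets cannot both be negative. □

## 5 Design Guarantees

Theorem 6 refers to the unknown recoveries of a steady state. In this section, we replace them by data that can be chosen in advance.

### 5.1 Comparison of Aggregated Components

**Theorem 7** *Let a design and a target $\rho^*\in[0,1]^n$ with $\sum_if_i\rho_i^*=D$ be given. Suppose that for each $k$ with $\rho^*_k>\rho^*_{k+1}$ there is a number $E_k\in[0,V]$ with*
$$V_k(\rho^*)\le V-E_k,\qquad
1-\rho^*_{k+1}\le\Gamma_k^{\rm strip}(E_k)(1-\rho_k^*),\qquad
\rho_k^*\le\Gamma_k^{\rm rect}(E_k)\,\rho^*_{k+1}.\tag{15}$$
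*Then every steady state of the design satisfies*
$$\sum_{i\le k}d_i\ \ge\ \sum_{i\le k}f_i\rho_i^*,\qquad k=1,\dots,n.$$
*In particular, if the products $d_i^*=f_i\rho_i^*$ and $b^*=f-d^*$ satisfy (4), then the design is feasible.*

*Proof* Let $S_j=\sum_{i\le j}f_i(\rho_i-\rho_i^*)$, so that $S_0=S_n=0$. Assume that $S_k=\min_jS_j<0$. From $S_k\le S_{k-1}$ and $S_k\le S_{k+1}$, we get
$$\rho_k\le\rho_k^*,\qquad\rho_{k+1}\ge\rho_{k+1}^*.\tag{16}$$
By Lemma 2, this implies $\rho_k^*>\rho^*_{k+1}$, so (15) holds for this $k$.

Let $\gamma_i=\alpha_i/(\alpha_i-\theta_k)$. Then $0<\gamma_1<\dots<\gamma_k$ and $\gamma_{k+1}<\dots<\gamma_n<0$. Summation by parts gives
$$V_k(\rho)-V_k(\rho^*)=\sum_{j=1}^{n-1}(\gamma_j-\gamma_{j+1})(S_j-S_k)+(\gamma_1-\gamma_n)S_k .$$
The summand with $j=k$ vanishes, the other summands are non-positive, and the last term is negative. Hence the actual excess $E=V-V_k(\rho)$ is larger than $E_k$.

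Together with (15) and (16), this yields
$$\bar\rho_{k+1}\le\Gamma_k^{\rm strip}(E_k)\,\bar\rho_k<\Gamma_k^{\rm strip}(E)\,\bar\rho_k,\qquad
\rho_k\le\Gamma_k^{\rm rect}(E_k)\,\rho_{k+1}<\Gamma_k^{\rm rect}(E)\,\rho_{k+1},$$
contradicting Theorem 6.

For fixed $D$, both constraints (4) are lower bounds on $\sum_{i\le\sigma}d_i$. The last claim therefore follows with Lemma 1. □

### 5.2 Explicit Designs

Write $a=a_\sigma$. Both purity constraints are tight for the product flows
$$D=F\,\frac{z+\pi^{\rm bot}-1}{\pi^{\rm dist}+\pi^{\rm bot}-1},\qquad B=F-D\tag{17}$$
and the target
$$\rho_i^*=\rho^+:=\frac{\pi^{\rm dist}D}{zF}\quad(i\le\sigma),\qquad
\rho_i^*=\rho^-:=\frac{(1-\pi^{\rm dist})D}{(1-z)F}\quad(i>\sigma).$$
The Fenske numbers of the two sections are
$$s_F=\log_a\frac{1-\rho^-}{1-\rho^+}=\log_a\frac{\pi^{\rm bot}z}{(1-\pi^{\rm bot})(1-z)},\qquad
m_F=\log_a\frac{\rho^+}{\rho^-}=\log_a\frac{\pi^{\rm dist}(1-z)}{(1-\pi^{\rm dist})z}.$$
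They are positive by (5). The Fenske number and the Underwood vapor flow of the target are
$$N_F=s_F+m_F=\log_a\frac{\pi^{\rm dist}\,\pi^{\rm bot}}{(1-\pi^{\rm dist})(1-\pi^{\rm bot})},\qquad
V_U=V_\sigma(\rho^*)=(\rho^+-\rho^-)\,\Omega_\sigma .$$

**Theorem 8** *Let $D,B$ be given by (17). Let $V>V_U$ and $V\ge D$, and put $\xi=(V-V_U)/(V+B)$. Every design $(s,m,V,D)$ with*
$$s\ge s_F/\xi,\qquad m\ge m_F/\xi$$
*is feasible, and all its steady states satisfy (4). In particular, for every integer $N\ge N_F/\xi+2$, the design with $s=\lceil s_F/\xi\rceil$ and $m=N-s$ is feasible.*

*Proof* Only $k=\sigma$ has $\rho_k^*>\rho^*_{k+1}$. By (14), conditions (15) hold with $E_\sigma=V-V_U$, so Theorem 7 applies. In the last statement, $s\ge1$ and $m>m_F/\xi+1>1$, as required of a design. □

Two remarks relate $N_F$ and $V_U$ to the true minima.

- For $n=2$, every feasible design has $N\ge N_F$ and $V>V_U$. Indeed, (4) means $\bar\rho_2/\bar\rho_1\ge a^{s_F}$ and $\rho_1/\rho_2\ge a^{m_F}$, so (7) gives $N\ge N_F$. For $\delta=\rho_1-\rho_2$, the same two inequalities give
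$$1=\delta+\bar\rho_1+\rho_2\le\delta\Big(1+\frac1{a^{s_F}-1}+\frac1{a^{m_F}-1}\Big),$$
with equality for $\rho^*$. Hence $V>\delta\,\Omega_1\ge V_U$ by Lemma 3.

- For general $n$, feasibility implies $\bar\rho_\sigma\le(1-\pi^{\rm bot})F/f_\sigma$ and $\rho_{\sigma+1}\le(1-\pi^{\rm dist})F/f_{\sigma+1}$. Fix the mixture and let both purities tend to one. Then (7), (8) and Lemma 3 show that $N\ge N_F-O(1)$ and $V\ge V_U-o(1)$ for all feasible designs.

Short-cut design usually prescribes the recoveries of the two key components instead of (4). The same bound holds in that setting, with the usual Underwood value for non-distributing non-key components.

**Corollary 9** *Let $0<\rho^-<\rho^+<1$ be arbitrary. Let $V_K=V_\sigma(1,\dots,1,\rho^+,\rho^-,0,\dots,0)$, where $\rho^+$ is in position $\sigma$, and let*
$$D^-=\rho^+\sum_{i\le\sigma}f_i+\rho^-f_{\sigma+1},\qquad D^+=\sum_{i<\sigma}f_i+\rho^+f_\sigma+\rho^-\sum_{i>\sigma}f_i .$$
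*Suppose that $V>V_K$ and $V\ge D^+$, and put $\xi=(V-V_K)/(V+F-D^-)$. If $s\ge1$ and $m\ge2$ satisfy*
$$\xi s\ge\log_a\frac{1-\rho^-}{1-\rho^+},\qquad \xi m\ge\log_a\frac{\rho^+}{\rho^-},$$
*then for some $D\in[D^-,D^+]$ there is a steady state with $\rho_\sigma\ge\rho^+$ and $\rho_{\sigma+1}\le\rho^-$.*

*Proof* Let $\varphi=\max\{\rho^+-\rho_\sigma,0\}-\max\{\rho_{\sigma+1}-\rho^-,0\}$, where $\rho_i=Dy_{N,i}/f_i$. Appendix A provides a steady state for which $D$ is the projection of $D+\varphi$ onto $[D^-,D^+]$.

If both requirements fail, then $V_\sigma(\rho)<V_K$. The actual ratio $E/(V+B)$ thus exceeds $\xi$, and (14) shows that both alternatives of Theorem 6 are violated. This is impossible.

If only $\rho_\sigma\ge\rho^+$ fails, then $\varphi>0$, and monotonicity of $\rho$ gives $D<D^+$. If only $\rho_{\sigma+1}\le\rho^-$ fails, then $\varphi<0$ and $D>D^-$. Both cases contradict the choice of $D$. □

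### 5.3 A Linear Relaxation with Bounded Gap

The target of Theorem 8 ignores that non-key components are easier to separate. Optimizing over the target removes this loss. For an integer $N$, and with $D(\rho)=\sum_if_i\rho_i$, consider the linear program
$$\begin{aligned}
\min\ & W\\
\text{s.t. }\ &W\ge D(\rho),\qquad W\ge V_k(\rho), &&k=1,\dots,n-1,\\
&\rho_k\le a_k^N\rho_{k+1},\qquad 1-\rho_{k+1}\le a_k^N(1-\rho_k),&&k=1,\dots,n-1,\\
&\textstyle\sum_{i\le\sigma}f_i\rho_i\ge\pi^{\rm dist}D(\rho),\\
&\textstyle\sum_{i>\sigma}f_i(1-\rho_i)\ge\pi^{\rm bot}(F-D(\rho)),\qquad \rho\in[0,1]^n.
\end{aligned}\tag{18}$$

**Theorem 10** *Let $N\ge3$.*

(a) *Every feasible design with at most $N$ trays yields a feasible point of (18) with $W=V$ and $D(\rho)=D$.*

(b) *Let $(\rho^*,W)$ be feasible for (18), let $D=D(\rho^*)$, and let $t\ge2$ be an integer. Then the design given by*
$$s=m=tN,\qquad V+B=\frac t{t-1}\,(W+B)$$
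*is feasible.*

*Proof* Both factors in (7) exceed one, so each is at most $a_k^N$. Together with Lemma 3, this proves (a).

In (b), assumption (5) excludes $\rho^*=0$ and $\rho^*=(1,\dots,1)$. Hence $0<D<F$ and $V>W\ge D$. Choose $E_k=V-W=(V+B)/t$ for all $k$. By (14), both $\Gamma_k^{\rm strip}(E_k)$ and $\Gamma_k^{\rm rect}(E_k)$ are at least $a_k^N$. Theorem 7 now applies. □

Thus (18) describes the attainable pairs $(N,V+B)$ up to the factors $2t$ and $t/(t-1)$, for every mixture, split and purity requirement satisfying (5).

## 6 Worst-Case and Reference Instances

### 6.1 Sharpness

We use dilute binary feeds, for which the stripping section follows a linear recursion of Kremser's type [7].

**Theorem 11** *Let $D,B,N_F,V_U$ be as in Theorem 8, and consider either of the following cases.*

(a) *Numbers $\xi\in(0,1)$ and $c<1/\xi$ are given, and $V$ is defined by $(V-V_U)/(V+B)=\xi$.*

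(b) *Numbers $t>1$ and $c>0$ are given, and $V=tV_U$.*

*Then there are binary instances with $V\ge D$ and arbitrarily large $N_F$ in which every feasible design with vapor flow at most $V$ has more than $cN_F$ trays.*

*Proof* Let $\alpha=(a,1)$, $f=(z,1-z)$, $\pi^{\rm dist}=1/2$ and $\pi^{\rm bot}=1-\varepsilon$, where $0<\varepsilon<z<1/(2a)$. Then
$$N_F=\log_a\frac{1-\varepsilon}{\varepsilon},\qquad\Omega_1=z+\frac1{a-1}.$$

Fix $a$, and let first $\varepsilon\to0$ and then $z\to0$. We obtain $D\to0$, $B\to1$ and $V_U\to1/(a-1)$. Hence $V$ tends to a positive limit $V_0$, and eventually $V\ge D$. A direct calculation gives
$$\kappa_0:=\frac{aV_0}{V_0+1}=\begin{cases}1+\xi(a-1)&\text{in case (a)},\\ at/(a+t-1)&\text{in case (b)}.\end{cases}$$
In both cases $\kappa_0>1$. Choose any $\kappa>\kappa_0$. Then fix $z$ so small that $V\ge D$ and $aV/(V+1-2z)\le\kappa$ for all sufficiently small $\varepsilon$.

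Consider a steady state satisfying (4), with $N$ trays and flows $V'\le V$, $D'$, $B'$. The purity constraints give $D'\le2z$, so that $aV'/(V'+B')\le\kappa$. Write $q_l=x_{l,1}$. Then $q_1\le\varepsilon$, $y_{l,1}\le aq_l$ and $q_N\ge1/(2a)>z$.

We claim that
$$(V'+B')\min\{q_{l+1},z\}\le V'y_{l,1}+b_1,\qquad l=1,\dots,N-1 .$$
For $l\le s$, this follows directly from (3). For $l>s$, the left-hand side is at most $(V'-D')q_{l+1}+z$, which equals $V'y_{l,1}-d_1+f_1$ by (3). This proves the claim, and hence
$$\min\{q_{l+1},z\}\le\kappa q_l+\varepsilon .$$

Iterating up to the first tray with $q_l>z$ yields $z\le\varepsilon\kappa^N/(\kappa-1)$. Therefore
$$\frac N{N_F}\ge\frac{\log a}{\log\kappa}\cdot\frac{\log\big(z(\kappa-1)/\varepsilon\big)}{\log\big((1-\varepsilon)/\varepsilon\big)}.$$
As $\varepsilon\to0$, the second factor tends to one and $N_F\to\infty$.

It remains to choose $a$ such that $\log a/\log\kappa_0>c$, and $\kappa$ close to $\kappa_0$. In case (a), this quotient tends to $1/\xi$ as $a\downarrow1$. In case (b), we have $\kappa_0<t$, so it tends to infinity as $a\to\infty$. □

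By part (a), the factor $1/\xi$ in Theorem 8 cannot be lowered for any $\xi$, whatever additive constant is allowed. Gilliland's abscissa is $(V-V_U)/V$. By part (b), no bound on $N/N_F$ in terms of this abscissa holds for all ideal mixtures. A valid bound is obtained by dividing the excess vapor flow by $V+B$ instead of $V$.

### 6.2 The Reference Instance

The instance *ref* of [8] has $\alpha=(6,4,1.2,1)$, $f_i=1/4$, $\sigma=2$ and purities $0.99$. It is posed there with $0\le V\le20$. With $g=0.2378V+0.0221B$, its cost function is
$$17544V+173.6N+2009.7gN+2364.5\,g^{0.533}(0.2N+4)^{0.5}-171.4\,g^{0.82}N .$$

Here $1.800<\theta_2<1.801$, so that $\lambda>1.5$, $\mu>2.22$ and $0.8116<\Omega_2<0.812$. The target of Section 5.2 has $D=B=0.5$, $\rho^+=0.99$, $\rho^-=0.01$ and $V_U<0.796$.

For $V=1$, $s=8$, $m=10$ and $E_2=0.204$, we obtain $\Gamma_2^{\rm strip}>137$ and $\Gamma_2^{\rm rect}>115$. Both values exceed the required ratio $99$. By Theorem 7, this design with 18 trays is feasible. Its cost is below $31800$.

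Conversely, every feasible design has $\bar\rho_2,\rho_3\le2/99$. By (7), (8) and Lemma 3, this implies $N\ge7$ and $V>0.77$. Since $g^{0.82}\le0.18+0.82g$, the cost is at least
$$17544V+(142+444V)N\ \ge\ 20652V+994 .$$
Hence every optimal design satisfies $0.77<V<1.5$. This domain reduction is obtained without solving any tray equation.

## 7 Conclusion

For ideal columns with one boiling liquid feed, the Fenske and Underwood values of a target product yield sufficient conditions for feasibility. The worst-case factor on the Fenske number is exactly $(V+B)/(V-V_U)$, for any number of components. The aggregated components, which are monotonic along the column, also obey a maximum principle. It provides explicit feasible designs and a linear relaxation with bounded gap.

We do not claim that the constants in Theorem 10 are optimal. For $n>2$, it also remains open whether $N_F$ and $V_U$ in Theorem 8 can be replaced by the separate infima of $N$ and $V$ over all feasible designs, at the price of a universal factor.

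## References

1. Cao, R., Fu, G., Guo, H., Liu, Y., Tang, Y., Wu, Y., Zhang, X.: Exponential function shortcut method for the calculation of the number of theoretical plates in a distillation column. Industrial & Engineering Chemistry Research (2014)
2. Davis, R.A.: Gilliland's correlation: a case study in regression analysis. Chemical Engineering Education **54**(4) (2020)
3. Edmister, W.C.: Absorption and stripping-factor functions for distillation calculation by manual- and digital-computer methods. AIChE Journal **3**, 165–171 (1957)
4. Fenske, M.R.: Fractionation of straight-run Pennsylvania gasoline. Industrial & Engineering Chemistry **24**, 482–485 (1932)
5. Gilliland, E.R.: Multicomponent rectification: estimation of the number of theoretical plates as a function of the reflux ratio. Industrial & Engineering Chemistry **32**, 1220–1223 (1940)
6. Jafarey, A., Douglas, J.M., McAvoy, T.J.: Short-cut techniques for distillation column design and control. 1. Column design. Industrial & Engineering Chemistry Process Design and Development **18**, 197–202 (1979)
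7. Kremser, A.: Theoretical analysis of absorption process. National Petroleum News **22**(21) (1930)
8. Mertens, N., Kunde, C., Kienle, A., Michaels, D.: Monotonic reformulation and bound tightening for global optimization of ideal multi-component distillation columns. Optimization and Engineering **19** (2018)
9. Seader, J.D., Henley, E.J.: Separation Process Principles, 2nd edn. Wiley (2006)
10. Smoker, E.H.: Analytic determination of plates in fractionating columns. Transactions of the AIChE **34**, 165–172 (1938)
11. Tumbalam Gooty, R., Agrawal, R., Tawarmalani, M.: Advances in MINLP to identify energy-efficient distillation configurations. arXiv:2010.12113 (2020)
12. Underwood, A.J.V.: Fractional distillation of multicomponent mixtures. Chemical Engineering Progress **44**, 603–614 (1948)

## A Proof of Lemma 1

We prove the more general statement used in Corollary 9. Let $0<D^-\le D^+<F$ and $V\ge D^+$. Let $\mathcal K$ be the set of tuples $(x_1,\dots,x_N,D)$ consisting of probability vectors $x_l$ and a number $D\in[D^-,D^+]$. Let $\varphi:\mathcal K\to\mathbb R$ be continuous, and let $\Pi$ be the projection onto $[D^-,D^+]$. We show that there is a steady state with $D=\Pi(D+\varphi)$. Lemma 1 is the case $D^-=D^+$.

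Define $y_l$ by (1), and consider the net downward flows
$$j_0=(V+B)x_1-Vx_1,\qquad j_l=L_lx_{l+1}-Vy_l\quad(0<l<N),\qquad j_N=(V-D)y_N-Vy_N .$$
Put $G_l=j_l-j_{l-1}$ for $l\ne s+1$, and $G_{s+1}=j_{s+1}-j_s+f$.

The entries of $j_l$ sum to $B$ for $l\le s$ and to $-D$ for $l>s$. Hence the entries of each $G_l$ sum to zero. Moreover, entrywise,
$$G_l\ge-L_{l-1}x_l-Vy_l\ge-Cx_l,\qquad C=V+F+V\alpha_1/\alpha_n .$$
Thus the continuous map
$$x_l\mapsto x_l+G_l/C\quad(l=1,\dots,N),\qquad D\mapsto\Pi(D+\varphi)$$
sends the compact convex set $\mathcal K$ into itself. By Brouwer's theorem, it has a fixed point.

At this point, all $G_l$ vanish. It follows that $j_l=j_0=Bx_1$ for $l\le s$, that $j_l=j_N=-Dy_N$ for $l>s$, and that $Bx_1+Dy_N=f$. These are equations (2) and (3). □
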